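\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacktriangleleft$}

\begin{document}

\title{The Exact Price of Stable Noise for Private Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable noise keeps its shape under every weighted sum, and Zawacki and Abed have shown that it can also provide pure differential privacy. We ask how much accuracy this closure property costs when a histogram with $m$ bins is released. The designer may choose any stability index and any dependence among the bins. For each fixed privacy budget and every $\ell_q$-norm, we determine the least high-probability error of symmetric stable noise up to a factor $1+o(1)$. Its ratio to the error of the Laplace mechanism tends to a constant for $q<2$, is asymptotic to $\sqrt{\ln\ln m}$ for $q=2$ and to an explicit multiple of $\sqrt{\ln m}$ for $2<q<\infty$, and tends to exactly $2$ for $q=\infty$. In every case, independent coordinates are asymptotically optimal once the index is tuned. The lower bounds rest on a self-improvement argument that plays the privacy constraint against a fractional convolution power of the noise.

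\medskip
Tags: Differential Privacy, Stable Distributions, Histograms, Lower Bounds
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
A private statistic is rarely used alone. Suppose that several clinics each publish a noisy histogram, and that an analyst pools them with weights of her own choosing. If the clinics use independent copies of a symmetric stable noise, the pooled error has the same law as each individual error, up to a known scale. Among symmetric laws, only the stable ones have this property. The Gaussian is stable, but it does not satisfy pure differential privacy \cite{dwork}.

Zawacki and Abed \cite{za23} introduced the Symmetric alpha-Stable (SaS) mechanism, which adds independent stable noise of index $\alpha\in[1,2)$ to each coordinate. They proved that it is purely private and computed its mean absolute error in one coordinate. For a fixed $\alpha$, however, the largest of $m$ independent noise values has order $m^{1/\alpha}$, compared with $\ln m$ for Laplace noise. There are two ways to respond without giving up stability. One can move $\alpha$ toward $2$, which weakens privacy, or one can make the coordinates dependent. This paper determines how much can be gained from the two together.

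The closest earlier work is the sequel \cite{za25}, which studies how the budget of the SaS mechanism varies with its scale and leaves the best choice of $\alpha$ open. Stable noise has also been analyzed for linear dynamical systems \cite{ito}, and for gradient descent under approximate \cite{simsekli} and R\'enyi \cite{dupuis} privacy. The cost of the weaker requirement of infinite divisibility was studied for scalar queries by Pagh and Stausholm \cite{pagh} and by Harrison and Manurangsi \cite{harrison}, who showed that it does not change the order of the mean squared error. Our benchmark, the Laplace mechanism \cite{dwork}, is itself infinitely divisible, so the losses found here are due to stability. We know of no earlier lower bound that separates the class of all multivariate stable laws from general private noise.

We make two contributions. The first is a sharp lower bound on the level that private stable noise must exceed in many bins, whatever its index and dependence (Theorem \ref{thm:level}). The second is the optimal error in every $\ell_q$-norm, with its leading constant (Theorem \ref{thm:main}). Table \ref{tab:main} lists the outcome. The price of stability is not monotone in $q$: it is bounded at both ends of the range and unbounded for $2\le q<\infty$.

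\begin{table}[ht]
\centering
\caption{Asymptotic $\ell_q$ error for $m$ bins at a fixed budget $\eps$. Here $\mu_q=(\E|g|^q)^{1/q}$ for a standard normal $g$, and $a_q(\eps)$ is defined in (\ref{eq:aq}).}
\label{tab:main}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Norm & Laplace & Best symmetric stable noise & Ratio\\ \hline
$1\le q<2$ & $(\Gamma(q+1)m)^{1/q}/\eps$ & $a_q(\eps)\,m^{1/q}$ & constant\\
$q=2$ & $\sqrt{2m}/\eps$ & $\sqrt{2m\ln\ln m}/\eps$ & $\sqrt{\ln\ln m}$\\
$2<q<\infty$ & $(\Gamma(q+1)m)^{1/q}/\eps$ & $\mu_q m^{1/q}\sqrt{(2-4/q)\ln m}/\eps$ & constant $\cdot\sqrt{\ln m}$\\
$q=\infty$ & $(\ln m)/\eps$ & $(2\ln m)/\eps$ & $2$
\end{tabular}
\end{table}

Section \ref{sec:background} fixes the privacy model and states the inequalities that we quote. Section \ref{sec:stable} describes stable noise with dependent coordinates. Section \ref{sec:scalar} calibrates the SaS mechanism near $\alpha=2$. Section \ref{sec:level} proves the main lower bound, and Section \ref{sec:error} derives the optimal errors. Section \ref{sec:conclusion} closes with what remains open.

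\section{BACKGROUND}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $y_I$ for the restriction of $y$ to a set $I$ of coordinates. The letter $g$ always denotes a standard normal variable or vector, independent of the variables introduced before it.

\subsection{Differential Privacy for Histograms}
Adding or removing a client changes one count of a histogram by one. For additive noise, pure differential privacy therefore takes the following form.

\begin{definition}
(Private Noise) A random vector $Y\in\R^m$ is $\eps$-private if
\begin{equation}
\label{eq:dp}
\Pr[Y\pm e_i\in\cA]\le e^{\eps}\Pr[Y\in\cA]
\end{equation}
for every $i$, both signs, and every Borel set $\cA$. \fin
\end{definition}

If $Y$ is $\eps$-private, so is $Y_I$. Condition (\ref{eq:dp}) also passes to weak limits, because it can be tested on bounded continuous nonnegative functions. Neither a constant nor a Gaussian vector satisfies it. Throughout the paper $\eps>0$ is fixed.

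\begin{definition}
(Error Bound) Let a noise $Y\in\R^m$ be given for each $m$ in an infinite set of integers. A sequence $B_m$ is an $\ell_q$ error bound for this family if $\Pr[\|Y\|_q\le B_m]\to1$ as $m\to\infty$. \fin
\end{definition}

\subsection{Inequalities for Product Measures}
We use five classical facts.

\emph{Anderson's inequality} \cite{anderson}. If $W$ is a centered Gaussian vector, or a mixture of such vectors, $W'$ is independent of $W$, and $\cA$ is convex and symmetric, then $\Pr[W+W'\in\cA]\le\Pr[W\in\cA]$.

\emph{The Gaussian shift bound.} If $K$ is a symmetric Borel set and $h$ is a fixed vector, then
\begin{equation}
\label{eq:shift}
\Pr[g\in h+K]=e^{-|h|^2/2}\,\E\big[\cosh\langle g,h\rangle\mathbf 1_{g\in K}\big]\ge e^{-|h|^2/2}\Pr[g\in K].
\end{equation}

\emph{Gaussian concentration} \cite{maurey}. For every Borel set $K$,
\begin{equation}
\label{eq:maurey}
\E\exp\big(\operatorname{dist}(g,K)^2/4\big)\le1/\Pr[g\in K].
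\end{equation}

\emph{Talagrand's convex distance inequality} \cite{talagrand}. Let $z=(z_1,\dots,z_M)$ have independent entries, and let $\cB$ be a measurable set of such sequences. Consider random sets $J\subseteq\{1,\dots,M\}$ such that, on each possible value of $J$, the sequence $z$ agrees with some member of $\cB$. Let $d(z,\cB)^2$ be the minimum of $\sum_j\Pr_J[j\notin J]^2$ over all such random sets. Then
\begin{equation}
\label{eq:talagrand}
\E\exp\big(d(z,\cB)^2/4\big)\le1/\Pr[z\in\cB].
\end{equation}

\emph{Finner's inequality} \cite{finner}. Let $f_1,\dots,f_{r+1}\ge0$ be functions of $r+1$ independent variables, where $f_l$ does not depend on the $l$-th variable. Then
\begin{equation}
\label{eq:finner}
\E\prod_{l=1}^{r+1}f_l^{1/r}\le\prod_{l=1}^{r+1}(\E f_l)^{1/r}.
\end{equation}

\section{Stable Mechanisms with Dependent Coordinates}
\label{sec:stable}

\begin{definition}
(Symmetric Stable Noise) A vector $Y\in\R^m$ is symmetric stable with index $\alpha\in(0,2]$ if
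\begin{equation}
\label{eq:spectral}
\E e^{\mathrm i\langle\theta,Y\rangle}=\exp\Big(-\int|\langle\theta,v\rangle|^\alpha\,\pi(dv)\Big)
\end{equation}
for a finite measure $\pi$ on the unit sphere \cite{st}. \fin
\end{definition}

By homogeneity, the sphere may be that of any norm. Each coordinate has the law of $\gamma\xi$ for some scale $\gamma\ge0$, where $\E e^{\mathrm i\theta\xi}=e^{-|\theta|^\alpha}$. The SaS mechanism of \cite{za23} is the case of independent coordinates with a common scale. Privacy forces $\alpha<2$, and we write
\[
\eta=2-\alpha.
\]

We work with LePage's series \cite{st}, in a form that allows the largest terms to be removed. Let $u_1<u_2<\cdots$ be a Poisson process of unit rate on $(0,\infty)$. Let $\Theta_j$ be independent copies of a bounded random vector $\Theta$, independent of the $u_j$, and let $b>0$. For $N\ge0$, put
\begin{equation}
\label{eq:series}
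Y^N=\sum_{j:\,u_j>N}g_j\,(b/u_j)^{1/\alpha}\,\Theta_j.
\end{equation}
Since $\sum_j u_j^{-2/\alpha}<\infty$ almost surely, $Y^N$ is a mixture of centered Gaussian vectors. The exponential formula for Poisson processes gives
\begin{equation}
\label{eq:char}
-\ln\E e^{\mathrm i\langle\theta,Y^N\rangle}=\int_N^\infty\E\Big[1-\exp\Big(-\tfrac12(b/u)^{2/\alpha}\langle\theta,\Theta\rangle^2\Big)\Big]du.
\end{equation}
For $N=0$, the right side is $b\,\E|\langle\theta,\Theta\rangle|^\alpha$ times a constant depending on $\alpha$. Thus every nonzero $Y$ in (\ref{eq:spectral}) with $\alpha<2$ can be realized as $Y^0$, with $\Theta$ on the unit sphere of any prescribed norm.

\begin{lemma}
\label{lem:series}
(Truncation and Finite Sums) Let $Y=Y^0$.
\begin{enumerate}
\item[(a)] For every Borel set $\cA$, $\Pr[Y\in\cA]\ge e^{-N}\Pr[Y^N\in\cA]$. If $\cA$ is convex and symmetric, then $\Pr[Y^N\in\cA]\ge\Pr[Y\in\cA]$.
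\item[(b)] Let $z_1,z_2,\dots$ be independent copies of $(b/u)^{1/\alpha}\Theta$, with $u$ uniform on $(N,N+M)$ and independent of $\Theta$. For a rational $k>0$, the sum $\sum_{j\le kM}g_jz_j$ converges in law to $k^{1/\alpha}Y^{kN}$ as $M\to\infty$ with $kM$ an integer.
\item[(c)] If $\|\Theta\|=1$ for some norm and $\Pr[\|Y\|>B]\le1/20$, then $b\le B^\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $Y-Y^N$ is independent of $Y^N$ and vanishes with probability at least $e^{-N}$. This and Anderson's inequality give (a).

For (b), let $H(u)$ be the integrand in (\ref{eq:char}). The sum has characteristic function $(1-M^{-1}\int_N^{N+M}H)^{kM}$, which tends to $\exp(-k\int_N^\infty H)$. The substitution $u'=ku$ identifies the limit.

For (c), suppose that $b>B^\alpha$. The first term of $Y^0$ has norm above $B$ when $u_1\le1$ and $|g_1|\ge1$, an event of probability more than $1/6$. On this event, at least one of the two signs of $g_1$ gives $\|Y\|>B$. Hence $\Pr[\|Y\|>B]>1/12$.
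\end{proof}

\section{Privacy of the SaS Mechanism Near the Gaussian}
\label{sec:scalar}
Near $\alpha=2$, the density $p$ of $\xi$ resembles a Gaussian density plus a power tail with weight of order $\eta$, as shown by Nagaev and Shkol'nik \cite{nagaev}. We give a direct proof of what this implies for privacy. In this section $\alpha\in[3/2,2)$, and $c,C$ are positive absolute constants.

We use the standard representation $\xi=\sqrt{2V}g$, where $V>0$ and $\E e^{-sV}=e^{-s^{\alpha/2}}$ \cite{st}. The variable $V$ is the sum of the points of a Poisson process that has, on average, $a^{-\alpha/2}/\Gamma(\eta/2)$ points above $a$.

\begin{lemma}
\label{lem:mix}
(The Mixing Variable) For $a\ge4$ and $x\ge2$,
\begin{equation}
\E\min\{(\sqrt V-1)^2,1\}\le C\eta,\qquad\Pr[V>a]\le C\eta a^{-\alpha/2},\qquad p(x)\ge c\eta x^{-3}.
\end{equation}
\end{lemma}
\begin{proof}
For $s>0$,
\[
\operatorname{Var}(e^{-sV})=e^{-(2s)^{\alpha/2}}-e^{-2s^{\alpha/2}}\le(2-2^{\alpha/2})s^{\alpha/2}\le\eta s^{\alpha/2}.
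\]
At $s=1$ this reads $\E(e^{-V}-e^{-1})^2\le\eta$, which implies the first bound. At $s=1/a$ the mean of $e^{-sV}$ is at least $e^{-1/2}$, while $e^{-sV}<e^{-1}$ when $V>a$. Chebyshev's inequality gives the second bound.

With probability at least $c\eta x^{-2}$, exactly one Poisson point exceeds $x^2$ and that point is at most $2x^2$. The sum of the points below $x^2$ is independent of this event and has mean $(\alpha/2)x^\eta/\Gamma(1+\eta/2)\le x^2/2$. Hence $V\in[x^2,3x^2]$ with probability at least $c\eta x^{-2}/2$. For such $V$, the conditional density of $\xi$ at $x$ is at least a constant times $1/x$.
\end{proof}

\begin{theorem}
\label{thm:scalar}
(Calibration Near the Gaussian) Let $\kappa=\ln(1/\eta)$. As $\alpha\to2$, the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_\alpha:=\sup_x|p'(x)|/p(x)\le(1+o(1))\sqrt\kappa$. The SaS mechanism with scale $\Lambda_\alpha/\eps$ is $\eps$-private in every dimension.
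\item[(b)] If $\gamma\xi$ is $\eps$-private, then $\gamma\ge(1-o(1))\sqrt\kappa/\eps$.
\end{enumerate}
In particular, $\Lambda_\alpha\sim\sqrt\kappa$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$. For $x\ge0$,
\begin{equation}
\label{eq:score}
-\frac{p'(x)}{p(x)}=\frac x2\cdot\frac{\E[V^{-3/2}e^{-x^2/4V}]}{\E[V^{-1/2}e^{-x^2/4V}]}.
\end{equation}
The function $1/V$ decreases in $V$, while $e^{-x^2/4V}$ increases. By Chebyshev's association inequality, the ratio of expectations is largest at $x=0$. Hence (\ref{eq:score}) is at most
\[
-x\,\frac{p''(0)}{p(0)}=x\,\frac{\Gamma(3/\alpha)}{\Gamma(1/\alpha)}=(1+o(1))\frac x2.
\]
This is at most $(1+\delta+o(1))\sqrt\kappa$ for $x\le2(1+\delta)\sqrt\kappa$.

For larger $x$, put $a=x/(2\sqrt\kappa)$, so that $1\le a\le x^2/6$ when $\kappa$ is large. The event $V\ge a$ contributes at most $\sqrt\kappa\,p(x)$ to $-p'(x)$. The function $v^{-3/2}e^{-x^2/4v}$ increases on $(0,x^2/6)$, so the event $V<a$ contributes at most $\sqrt\kappa\,e^{-x\sqrt\kappa/2}$. By Lemma \ref{lem:mix}, the ratio of this last quantity to $p(x)$ is at most
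\[
C\sqrt\kappa\,x^3e^{\kappa-x\sqrt\kappa/2}=O(\kappa^2e^{-\delta\kappa}),
\]
uniformly in this range of $x$. Letting $\delta\to0$ bounds $\Lambda_\alpha$. At scale $\Lambda_\alpha/\eps$, the logarithm of the joint density is $\eps$-Lipschitz for the $\ell_1$-norm. This proves (a).

By Lemma \ref{lem:mix}, $V$ leaves any fixed neighborhood of $1$ with probability $O(e^{-\kappa})$. The Gaussian tail estimate therefore gives
\[
\ln\Pr[\xi>2y\sqrt\kappa]=-(y^2+o(1))\kappa\qquad\text{for each fixed }y\in(0,1].
\]
Compare $y=1-\delta$ with $y=1$ by applying (\ref{eq:dp}) to $\gamma\xi$ a total of $\lceil2\delta\gamma\sqrt\kappa\rceil$ times. We obtain $\eps(2\delta\gamma\sqrt\kappa+1)\ge(2\delta-\delta^2-o(1))\kappa$. Letting $\delta\to0$ proves (b).
\end{proof}

\section{The Noise Level Forced by Stability}
\label{sec:level}
We now allow arbitrary dependence. The total amount by which a vector exceeds a level $t\ge0$ is
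\[
\Phi_t(y)=\sum_i(|y_i|-t)_+.
\]
This function is convex and even, and $\Phi_{s+t}(y+y')\le\Phi_s(y)+\Phi_t(y')$.

The idea of the argument is as follows. Suppose that $t$ is the lowest level at which the excess can be held to about $n$, and let $L=\ln(m/n)$. Privacy limits how crowded the levels below $t$ can be, so a typical coordinate behaves as if $\E e^{\eps|Y_i|}\lesssim e^{\eps t-L}$. For a sum of $k$ copies of $Y$, this moment is raised to the power $k$. That sum has the law of $k^{1/\alpha}Y$, which suggests
\[
\sqrt k\,\eps t\lesssim k(\eps t-L)+L,\qquad\text{that is,}\qquad\eps t\gtrsim(1+k^{-1/2})L.
\]
To reach the constant $2$, we need $k$ close to $1$. We obtain $k=1+1/r$ by averaging leave-one-out sums, a device familiar from the monotonicity of entropy in the central limit theorem \cite{abbn}. The obstacle is that the moment bound is available only on an event of probability $e^{-O(n)}$. The first lemma produces this event. The second replaces conditioning on it by a small change of the Gaussian coefficients.

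For $\lambda>0$, define the softened excess
\[
\Psi_t(y)=\sum_i\Big[e^{\lambda(\min\{|y_i|,t\}-t)}+\lambda(|y_i|-t)_+\Big].
\]
Each term is an increasing convex function of $|y_i|$, so $\Psi_t$ is convex and even.

\begin{lemma}
\label{lem:soft}
(Privacy Softens a Threshold) Let $\lambda>\eps$. There is a constant $C_1=C_1(\eps,\lambda)\ge1$ such that, for every $\eps$-private $Y$, every $t\ge0$ and every $n\ge1$,
\[
\Pr[\Phi_t(Y)\le n]\ge e^{-n}\quad\Longrightarrow\quad\Pr[\Psi_t(Y)<C_1n]>e^{-C_1n}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the law of $Y$, let $\omega=(\lambda-\eps)/2$, and set
\[
dQ=D^{-1}e^{-\omega\Phi_t}\,dP,\qquad D=\E e^{-\omega\Phi_t(Y)}\ge e^{-(1+\omega)n}.
\]
Since $\E_Qe^{\omega\Phi_t}=1/D$, Jensen's inequality gives $\E_Q\Phi_t\le(1+\omega)n/\omega$.

A unit shift of one coordinate changes $\Phi_t$ by at most $1$, so $Q$ is $(\eps+\omega)$-private. Shifting each of the two tails outward by $j+2$ units shows that, for integers $j\ge0$,
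\[
Q(|y_i|>t-j-1)\le e^{(\eps+\omega)(j+2)}Q(|y_i|>t+1)\le e^{(\eps+\omega)(j+2)}\E_Q(|y_i|-t)_+.
\]
We also have the pointwise bound
\[
e^{\lambda(\min\{|y_i|,t\}-t)}\le\sum_{j\ge0}e^{-\lambda j}\mathbf 1_{|y_i|>t-j-1}.
\]
Because $\lambda>\eps+\omega$, summing over $j$ and $i$ gives $\E_Q\Psi_t\le C'n$ for some $C'=C'(\eps,\lambda)$. Thus $Q(\Psi_t\le2C'n)\ge1/2$. The conclusion follows from $P\ge DQ$.
\end{proof}

\begin{lemma}
\label{lem:steer}
(Steering into a Convex Set) Let $z_1,\dots,z_M$ be independent random vectors, and let $\cA$ be closed, convex and symmetric. Suppose that $\Pr[\sum_jg_jz_j\in\cA]\ge e^{-n}$ with $n\ge1$. Let $x=x(z,g)$ be the point nearest to $g$ in
\[
K(z)=\Big\{x\in\R^M:\sum_jx_jz_j\in\cA\Big\}.
\]
Then $\E|x-g|^2\le32n$.
\end{lemma}
\begin{proof}
Let $\cB$ be the set of $z$ for which $\Pr_g[g\in K(z)]\ge e^{-n}/2$. Then $\Pr[z\in\cB]\ge e^{-n}/2$. By (\ref{eq:talagrand}) and Jensen's inequality, $\E d(z,\cB)^2\le4(n+\ln2)\le8n$.

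Fix $z$, take a random set $J$ that attains $d(z,\cB)$, and put $c_j=\Pr_J[j\notin J]$. For each value of $J$, the sequence $z$ agrees on $J$ with some $z'\in\cB$. Anderson's inequality allows us to delete the other terms of $z'$, so
\[
\Pr\nolimits_g\Big[\sum_{j\in J}g_jz_j\in\cA\Big]\ge e^{-n}/2.
\]
By (\ref{eq:maurey}) in $\R^J$, there is a point $x^J(g)\in K(z)$, supported on $J$, with $\E_g|x^J-g\mathbf 1_J|^2\le8n$. The average $\E_Jx^J$ lies in $K(z)$ by convexity, and
\[
\E_Jx^J-g=\E_J(x^J-g\mathbf 1_J)-(c_jg_j)_{j\le M}.
\]
Hence $\E_g|x-g|^2\le16n+2d(z,\cB)^2$. Averaging over $z$ completes the proof.
\end{proof}

The two lemmas combine into the main lower bound. Its constant does not depend on $\alpha$ or on the law of $\Theta$.

\begin{theorem}
\label{thm:level}
(Stability Doubles the Noise Level) For each $\delta\in(0,1)$ there is a constant $C_0=C_0(\eps,\delta)>1$ with the following property. Let $Y=Y^0\in\R^m$ be $\eps$-private and of the form (\ref{eq:series}). Let $t>0$, $n\ge1$, $0\le N\le n$ and $m\ge C_0n$. If
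\begin{equation}
\label{eq:hyp}
\Pr[\Phi_t(Y^N)\le n]\ge2/3,
\end{equation}
then $\eps t\ge(2-\delta)\ln(m/n)$.
\end{theorem}
\begin{proof}
Put $L=\ln(m/n)$ and suppose that $\eps t<(2-\delta)L$. Let $\lambda=\eps(2-\delta/2)/(2-\delta)$, so that
\begin{equation}
\label{eq:lt}
\lambda>\eps,\qquad\lambda t<(2-\delta/2)L.
\end{equation}
Choose an integer $r\ge1$ such that $k=1+1/r$ satisfies $k^{-1/2}\ge1-\delta/8$, and put $\rho=(\sqrt k-1)\delta/32$. These parameters depend only on $\eps$ and $\delta$.

Call a triple $(I,s,\nu)$ \emph{admissible} if $I\subseteq\{1,\dots,m\}$, $0\le s\le t$, $\nu\ge n$, and
\[
\Pr[\Phi_s(Y_I)\le\nu]\ge e^{-\nu}.
\]
By (\ref{eq:hyp}) and Lemma \ref{lem:series}(a), the triple $(\{1,\dots,m\},t,2n)$ is admissible. We claim that there is a constant $C_2=C_2(\eps,\delta)\ge1$ for which the following holds. If $(I,s,\nu)$ is admissible and
\begin{equation}
\label{eq:Lprime}
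L':=\ln\frac{|I|}{C_1\nu}\ge(1-\delta/16)L,
\end{equation}
then some $(I',s',C_2\nu)$ is admissible, with
\begin{equation}
\label{eq:progress}
|I'|\ge|I|/2,\qquad\lambda s'\le\lambda s-4\rho L.
\end{equation}

The claim proves the theorem. During the first $\lceil1/(2\rho)\rceil$ applications, $L-L'$ is bounded in terms of $\eps$ and $\delta$, so (\ref{eq:Lprime}) holds throughout if $C_0$ is large enough. After these applications the level is negative by (\ref{eq:lt}), which contradicts admissibility. We prove the claim in four steps.

\emph{Step 1: passing to finite sums.} Put $\nu_1=C_1\nu$. Lemma \ref{lem:soft} gives $\Pr[\Psi_s(Y_I)<\nu_1]>e^{-\nu_1}$. Since $\Psi_s\ge|I|e^{-\lambda s}$ everywhere on $\R^I$, it follows that
\begin{equation}
\label{eq:floor}
\lambda s\ge L'.
\end{equation}
By Lemma \ref{lem:series}(a), the same probability bound holds for $Y^N$. Take the vectors $z_j$ of Lemma \ref{lem:series}(b), with $M$ a multiple of $r$, and let $W=\sum_{j\le M}g_jz_j$. Weak convergence, applied to open sets, shows that for all large $M$,
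\begin{equation}
\label{eq:finite}
\Pr[\Psi_s(W_I)\le\nu_1]\ge e^{-\nu_1},\qquad\Pr[\Phi_t(W)\le2n]\ge1/2.
\end{equation}

\emph{Step 2: a fractional convolution power.} Take $kM$ pairs $(z_j,g_j)$ and divide them into $r+1$ blocks of size $M/r$. For each block $l$, apply Lemma \ref{lem:steer} to the $M$ pairs outside it, with $\cA=\{y:\Psi_s(y_I)\le\nu_1\}$. Let $x^l\in\R^{kM}$ be the resulting coefficients, extended by zero on block $l$, and let $Z^l=\sum_jx^l_jz_j$. The vectors $Z^l$ have a common law and always lie in $\cA$. Moreover, $Z^l$ does not depend on block $l$. Define
\[
\bar x=\frac1r\sum_{l=1}^{r+1}x^l,\qquad\bar Z=\sum_j\bar x_jz_j=\frac1r\sum_{l=1}^{r+1}Z^l.
\]
Each index $j$ lies outside exactly $r$ blocks. The triangle inequality in $L^2$ therefore gives
\begin{equation}
\label{eq:cost}
\E|\bar x-g|^2\le32k^2\nu_1\le128\nu_1.
\end{equation}

Let $U_i^l=\min\{|Z_i^l|,s\}$. Since $Z^l\in\cA$, we have $\sum_{i\in I}\E e^{\lambda(U_i^l-s)}\le\nu_1$. Hence there is a set $I'\subseteq I$, with $|I'|\ge|I|/2$, on which $\E e^{\lambda U_i^l}\le2e^{\lambda s-L'}$. Passing to a subsequence, we may assume that $I'$ does not depend on $M$. Put
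\[
\bar U_i=\frac1r\sum_lU_i^l,\qquad s_1=ks-(k-1)L'/\lambda.
\]
By (\ref{eq:floor}), $s_1\ge s\ge0$. For $i\in I'$, Finner's inequality (\ref{eq:finner}) with $f_l=e^{\lambda U_i^l}$ yields
\[
\E(\bar U_i-s_1)_+\le\frac{e^{-\lambda s_1}}\lambda\,\E e^{\lambda\bar U_i}\le\frac{e^{-\lambda s_1}}\lambda\big(2e^{\lambda s-L'}\big)^k=\frac{2^ke^{-L'}}\lambda\le\frac{4\nu_1}{\lambda|I|}.
\]
We also have $|\bar Z_i|\le\bar U_i+r^{-1}\sum_l(|Z_i^l|-s)_+$ and $\Phi_s(Z_I^l)\le\nu_1/\lambda$. Summing over $i\in I'$ gives
\begin{equation}
\label{eq:excess}
\E\Phi_{s_1}(\bar Z_{I'})\le6\nu_1/\lambda.
\end{equation}
By (\ref{eq:cost}), (\ref{eq:excess}) and Markov's inequality, the event
\[
\mathcal G=\big\{|\bar x-g|^2\le2048\nu_1,\quad\Phi_{s_1}(\bar Z_{I'})\le96\nu_1/\lambda\big\}
\]
has probability at least $7/8$.

\emph{Step 3: returning to the stable law.} Let $g'$ be an independent copy of $g\in\R^{kM}$, and consider the symmetric set
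\[
K'(z)=\Big\{w\in\R^{kM}:\Phi_{2t}\Big(\sum_jw_jz_j\Big)\le4n\Big\}.
\]
Split $\sum_jg'_jz_j$ into its first $M$ terms and its remaining $M/r$ terms. The two parts are independent. Each has $\Phi_t\le2n$ with probability at least $1/2$, by (\ref{eq:finite}) and Anderson's inequality. Thus $\Pr[g'\in K'(z)]\ge1/4$, and so
\begin{equation}
\label{eq:eighth}
\Pr[\mathcal G\text{ and }g'\in K'(z)]\ge1/8.
\end{equation}

The vector $W'=\sum_j(\sqrt{1-\rho^2}\,g_j+\rho g'_j)z_j$ has the law of $\sum_{j\le kM}g_jz_j$. Put $h=\sqrt{1-\rho^2}\,(\bar x-g)/\rho$, which is a function of $(z,g)$. If $\mathcal G$ occurs and $g'=h+w$ with $w\in K'(z)$, then
\[
W'=\sqrt{1-\rho^2}\,\bar Z+\rho\sum_jw_jz_j,
\]
and consequently
\begin{equation}
\label{eq:event}
\Phi_{s_1+2\rho t}(W'_{I'})\le96\nu_1/\lambda+4n.
\end{equation}
Apply (\ref{eq:shift}) to $g'$, conditionally on $(z,g)$, and then use (\ref{eq:eighth}). The event (\ref{eq:event}) has probability at least $\frac18\exp(-1024\nu_1/\rho^2)$.

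This bound does not depend on $M$, and the event is closed. By Lemma \ref{lem:series}(b), the bound persists with $k^{1/\alpha}Y^{kN}$ in place of $W'$. Set
\[
s'=k^{-1/2}(s_1+2\rho t)\ge0.
\]
Since $k^{1/\alpha}\ge\sqrt k\ge1$, we have $\Phi_{s'}(y)\le\Phi_{s_1+2\rho t}(k^{1/\alpha}y)$ for every $y$. Lemma \ref{lem:series}(a) and $kN\le2n$ now give
\[
\Pr\big[\Phi_{s'}(Y_{I'})\le96\nu_1/\lambda+4n\big]\ge\tfrac18\exp(-2n-1024\nu_1/\rho^2).
\]
Hence $\Pr[\Phi_{s'}(Y_{I'})\le C_2\nu]\ge e^{-C_2\nu}$ for a suitable $C_2(\eps,\delta)$.

\emph{Step 4: the level has dropped.} By (\ref{eq:Lprime}) and the choice of $k$, we have $(1+k^{-1/2})L'\ge(2-\delta/4)L$. Using $s\le t$ and (\ref{eq:lt}),
\begin{align*}
\lambda(s'-s)&\le(\sqrt k-1)\big[\lambda s-(1+k^{-1/2})L'\big]+2\rho\lambda t\\
&\le-(\sqrt k-1)\delta L/4+4\rho L=-4\rho L.
\end{align*}
This is (\ref{eq:progress}). It also shows that $s'\le t$, so $(I',s',C_2\nu)$ is admissible.
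\end{proof}

\section{Optimal Error of Stable Mechanisms}
\label{sec:error}
For $1\le q<2$, the answer is expressed through the scalar problem
\begin{equation}
\label{eq:aq}
a_q(\eps)=\inf\big\{(\E|X|^q)^{1/q}:X\in\R\text{ is symmetric stable and $\eps$-private}\big\}.
\end{equation}
This is an optimization over the two numbers $\alpha$ and $\gamma$. It is finite by Theorem \ref{thm:scalar}(a), since $\E|\xi|^q<\infty$ for $\alpha>q$.

\begin{lemma}
\label{lem:compact}
(The Scalar Optimum) The infimum (\ref{eq:aq}) is positive and is attained at an index $\alpha\in(q,2)$. If $a_{q,T}$ is the infimum of $\E\min\{|X|^q,T\}$ over the same class, then $a_{q,T}\to a_q(\eps)^q$ as $T\to\infty$.
\end{lemma}
\begin{proof}
The numbers $a_{q,T}$ increase to a limit $a\le a_q(\eps)^q$. For each positive integer $T$, choose $X_T$ within $1/T$ of the infimum. These variables are tight, so a subsequence converges in law to an $\eps$-private $X$ with $\E|X|^q\le a$.

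Write their characteristic functions as $\exp(-c_T|\theta|^{\alpha_T})$. We may assume that $\alpha_T\to\alpha\in[0,2]$ and $c_T\to c\in[0,\infty]$. Continuity of the limiting characteristic function at zero forces $c<\infty$, and it forces $c=0$ if $\alpha=0$. Privacy excludes both $c=0$ and $\alpha=2$. Thus $X$ belongs to the class in (\ref{eq:aq}) and attains the infimum. Its finite $q$-th moment implies $\alpha>q$.
\end{proof}

With $\mu_q=(\E|g|^q)^{1/q}$, define
\begin{equation}
\cE_q(m)=\begin{cases}
a_q(\eps)\,m^{1/q},&1\le q<2,\\
\eps^{-1}\sqrt{2m\ln\ln m},&q=2,\\
\eps^{-1}\mu_q\,m^{1/q}\sqrt{(2-4/q)\ln m},&2<q<\infty,\\
2\eps^{-1}\ln m,&q=\infty.
\end{cases}
\end{equation}

\begin{theorem}
\label{thm:main}
(The Price of Stability) Fix $\eps>0$ and $q\in[1,\infty]$.
\begin{enumerate}
\item[(a)] There are $\eps$-private SaS mechanisms for which $\|Y\|_q/\cE_q(m)\to1$ in mean, and hence in probability. For $q\ge2$, one may take $\gamma=\Lambda_\alpha/\eps$ and
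\begin{equation}
\label{eq:index}
\alpha=2-\frac{m^{2/q-1}}{\ln m\,\ln\ln m}.
\end{equation}
\item[(b)] For any family of $\eps$-private symmetric stable noises, with arbitrary indices and arbitrary dependence, every $\ell_q$ error bound satisfies $\liminf B_m/\cE_q(m)\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For $q<2$, take independent copies of the minimizer in Lemma \ref{lem:compact} and apply the law of large numbers.

For $q\ge2$, use (\ref{eq:index}), so that $m^\eta\to1$. Write
\[
Y=\sqrt2\,\gamma\,(g+R),\qquad R_i=(\sqrt{V_i}-1)g_i.
\]
The first bound in Lemma \ref{lem:mix} and integration of the second give
\begin{align*}
\sum_i\E\big[R_i^2\,\mathbf 1_{V_i\le m^2}\big]&=O(m\eta\ln m)=o(m^{2/q}),\\
\sum_i\E\big[|R_i|\,\mathbf 1_{V_i>m^2}\big]&=O(\eta m^{2-\alpha})=o(1).
\end{align*}
Thus $\E\|R\|_q\le\E|R|=o(m^{1/q})$. For finite $q$ we have $\|g\|_q/m^{1/q}\to\mu_q$ in mean, and $\|g\|_\infty/\sqrt{2\ln m}\to1$ in mean. By Theorem \ref{thm:scalar}, the mechanism is $\eps$-private and $\gamma\sim\sqrt\kappa/\eps$. Finally, $\kappa\sim\ln\ln m$ for $q=2$, and $\kappa\sim(1-2/q)\ln m$ for $q>2$. Substitution gives $\cE_q(m)$ in each case.
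\end{proof}

\begin{proof}[Proof of (b)]
Suppose, to the contrary, that $B=a\cE_q(m)$ is an error bound along a subsequence, for some $a\in(0,1)$. When $q$ is finite, splitting on the event $\|Y\|_q\le B$ shows that, for fixed $T$ and any $\sigma=\sigma(m)>0$,
\begin{equation}
\label{eq:marginals}
\sum_{i=1}^m\E\min\{|Y_i/\sigma|^q,T\}\le(B/\sigma)^q+o(m).
\end{equation}

\emph{The case $q=\infty$.} Theorem \ref{thm:level}, with $N=0$, $n=1$ and $t=B$, gives $2a\ge2-\delta$ for every $\delta\in(0,1)$. This is a contradiction.

\emph{The case $q<2$.} Each $Y_i$ is symmetric stable and $\eps$-private. Taking $\sigma=1$ in (\ref{eq:marginals}) gives $a_{q,T}\le a^qa_q(\eps)^q$ for every $T$. This contradicts Lemma \ref{lem:compact}.

\emph{The case $q=2$.} Represent $Y$ with $|\Theta|=1$. Lemma \ref{lem:series}(c) gives $b\le B^\alpha$ for large $m$. Put
\[
N=n=m/\max\{C_0(\eps,1/2),e^\eps\}.
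\]
For $t=1$ and $\delta=1/2$, the conclusion of Theorem \ref{thm:level} is false. Hence $\Pr[\Phi_1(Y^N)>N]>1/3$. Since $\Phi_1(y)\le|y|^2/4$,
\[
N\le\E|Y^N|^2=\int_N^\infty(b/u)^{2/\alpha}du\le\frac2\eta B^2N^{1-2/\alpha}.
\]
Equivalently,
\begin{equation}
\label{eq:fixed}
B^2\ge(\eta/2)N^{2/\alpha}.
\end{equation}
It follows that $\eta N^{\eta/2}=O(\ln\ln m)$. The left side increases with $\eta$ and equals $(\ln m)^{1+o(1)}$ at $\eta=4\ln\ln m/\ln m$. So $\eta$ is eventually below this value.

By Theorem \ref{thm:scalar}(b), every coordinate of $Y$ now has scale at least $(1-o(1))\sqrt{\ln\ln m}/\eps$. Also, $\xi$ converges in law to $\sqrt2\,g$. With $\sigma=\sqrt{2\ln\ln m}/\eps$, inequality (\ref{eq:marginals}) gives $\E\min\{g^2,T\}\le a^2$. Letting $T\to\infty$ gives a contradiction.

\emph{The case $2<q<\infty$.} Represent $Y$ with $\|\Theta\|_\infty=1$. Since $\|Y\|_\infty\le\|Y\|_q$, we again have $b\le B^\alpha$ for large $m$. Put
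\[
\tau=1/\ln m,\qquad N=b\tau^{-\alpha},\qquad n=(B/\tau)^2,\qquad L=\ln(m/n).
\]
Then $N\le n$ and $L\sim(1-2/q)\ln m$. Every vector $(b/u_j)^{1/\alpha}\Theta_j$ that occurs in $Y^N$ has entries of size at most $\tau$. Let $\sigma_i^2=\E(Y_i^N)^2<\infty$. Formula (\ref{eq:char}) and its analogue for real exponents give
\begin{gather}
\ln\E e^{\theta Y_i^N}\le\tfrac12\theta^2\sigma_i^2e^{\theta^2\tau^2/2},\label{eq:mgf}\\
\tfrac12\theta^2\sigma_i^2e^{-\theta^2\tau^2/2}\le-\ln\E e^{\mathrm i\theta Y_i^N}\le\tfrac12\theta^2\sigma_i^2.\label{eq:clt}
\end{gather}

Fix $\delta\in(0,1)$, let $\sigma=(1-\delta)\sqrt{2L}/\eps$, and let $I=\{i:\sigma_i\le\sigma\}$. We claim that $|I|<\delta m$ for large $m$. Take $\theta=\eps/(1-\delta)$ and $t=(2-\delta)L/\eps$. Then $\theta^2\sigma^2/2=L$ and $\theta t\ge(2+\delta)L$. By (\ref{eq:mgf}),
\[
\E\Phi_t(Y_I^N)\le\frac{2m}\theta\,e^{-\theta t+(1+o(1))L}=o(me^{-L})=o(n).
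\]
Thus $Y_I$, represented with $\Theta_I$, satisfies (\ref{eq:hyp}). If $|I|\ge\delta m$, then Theorem \ref{thm:level}, with $\delta/2$ in place of $\delta$, gives
\[
(2-\delta)L\ge(2-\delta/2)(L+\ln\delta).
\]
This fails for large $m$, which proves the claim.

By (\ref{eq:clt}), $Y_i^N/\sigma_i$ converges in law to $g$, uniformly over $i\notin I$. By Lemma \ref{lem:series}(a), $|Y_i|$ stochastically dominates $|Y_i^N|$. Keeping only the terms $i\notin I$ in (\ref{eq:marginals}), we obtain
\[
(1-\delta)\,\E\min\{|g|^q,T\}\le\Big(\frac{a\mu_q}{1-\delta}\Big)^q.
\]
Letting $T\to\infty$ and $\delta\to0$ gives $a\ge1$, the final contradiction.
\end{proof}

\begin{remark}
For the maximum error, the factor $2$ is also the exact loss against the best additive noise of any kind. Indeed, Lemma \ref{lem:soft} with $n=1$, together with $\Psi_t\ge me^{-\lambda t}$, shows that every private noise has $\ell_\infty$ error at least $(1-o(1))(\ln m)/\eps$. Laplace noise attains this.
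\end{remark}

\begin{remark}
Dependence cannot substitute for tuning the index. The derivation of (\ref{eq:fixed}) shows that, for a fixed $\alpha<2$, every private symmetric stable noise has Euclidean error at least a constant times $m^{1/\alpha}$.
\end{remark}

\begin{remark}
The orders of growth in Theorem \ref{thm:main} also hold for the mean error used in \cite{za23}. If $\E\|Y\|_q/\cE_q(m)\to0$ along a subsequence, Markov's inequality would make $\cE_q(m)/2$ an error bound. They hold for skewed stable noise as well. If $Y$ is stable and private and $Y'$ is an independent copy, then $Y-Y'$ is symmetric stable and private, with at most twice the error. We do not claim the leading constants of the lower bounds in these two variants.
\end{remark}

\section{CONCLUSION}
\label{sec:conclusion}
For large histograms, the independent-coordinate mechanism of Zawacki and Abed is asymptotically the most accurate symmetric stable mechanism in every $\ell_q$-norm, provided that its index is chosen for that norm. The remaining loss against Laplace noise is therefore the cost of stability itself. It is a constant for $q<2$, a factor $\sqrt{\ln\ln m}$ in the Euclidean norm, a multiple of $\sqrt{\ln m}$ for larger finite $q$, and a factor of $2$ in the worst bin. These statements are asymptotic at a fixed budget, and the constant $C_0$ in our proof is large. Sharp bounds for moderate $m$, exact constants for skewed noise, and the corresponding price for workloads such as range queries remain open.

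\begin{thebibliography}{99}
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 2006.
\bibitem{za23} C. C. Zawacki and E. H. Abed. The symmetric alpha-stable privacy mechanism. arXiv:2311.17789, 2023.
\bibitem{za25} C. C. Zawacki and E. H. Abed. Heavy-tailed privacy: The symmetric alpha-stable privacy mechanism. arXiv:2504.18411, 2025.
\bibitem{ito} K. Ito, Y. Kawano, and K. Kashima. Privacy protection with heavy-tailed noise for linear dynamical systems. \emph{Automatica}, 131, 2021.
\bibitem{simsekli} U. \c{S}im\c{s}ekli, M. G\"urb\"uzbalaban, S. Y{\i}ld{\i}r{\i}m, and L. Zhu. Differential privacy of noisy (S)GD under heavy-tailed perturbations. arXiv:2403.02051, 2024.
\bibitem{dupuis} B. Dupuis, M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, J. Wang, S. Y{\i}ld{\i}r{\i}m, and L. Zhu. R\'enyi differential privacy for heavy-tailed SDEs via fractional Poincar\'e inequalities. arXiv:2511.15634, 2025.
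\bibitem{pagh} R. Pagh and N. M. Stausholm. Infinitely divisible noise in the low privacy regime. arXiv:2110.06559, 2021.
\bibitem{harrison} C. Harrison and P. Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\eps$ regime. arXiv:2504.05202, 2025.
\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1:188--197, 1991.
\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.
\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.
\bibitem{st} G. Samorodnitsky and M. S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall, 1994.
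\bibitem{nagaev} A. V. Nagaev and S. M. Shkol'nik. Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.}, 33:139--144, 1989.
\bibitem{abbn} S. Artstein, K. M. Ball, F. Barthe, and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.}, 17:975--982, 2004.
\end{thebibliography}

\end{document}
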